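# On Joint Sampling Strategies for Spectral Model Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

In spectral model sharding, a server replaces a weight matrix by one low-rank matrix per client. Korzhenkov and Louizos derived one sampling strategy that minimizes the error of each unbiased sub-model, and another that minimizes the error of the average of i.i.d. sub-models. We show that the server often need not choose between these goals. Under an explicit condition on the clients' ranks and weights, the sub-models can be drawn jointly so that each is unbiased with the least possible error, while their average equals the original matrix in every draw. The condition is sharp for equal ranks. For arbitrary ranks and weights, we determine the exact trade-off between individual and collective error over all joint strategies. For small cohorts, we give an explicit strategy that at most doubles the individual error, and prove that the factor 2 cannot be lowered.

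## 1 Introduction

Devices in a federated system often cannot train the full model. Spectral sharding gives each of them a low-rank substitute for every weight matrix. FedHM [1] uses the truncated singular value decomposition (SVD), and PriSM [2] samples terms of the SVD by a heuristic rule.

Korzhenkov and Louizos [3] replaced the heuristic with two optimization problems. Their *Unbiased* strategy minimizes the expected squared error of one unbiased sub-model. Their *Collective* strategy gives up unbiasedness and minimizes the error of the average of $C$ i.i.d. sub-models of a common rank. For both strategies, the error of the average is of order $1/C$ and is never zero.

Both problems impose restrictions that the rank budget does not require. The server creates all the sub-models, so it can correlate them. Also, a factorized matrix of rank $n$ costs the client the same whether or not its factors are singular vectors of the original.

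In this work we remove both restrictions, and we allow unequal ranks and aggregation weights. Our main result keeps the full guarantee of the Unbiased strategy for every client. It also reduces the objective of the Collective strategy to zero, provided no client has too large a weight. Correlating the sampled SVD terms cannot achieve this in general. We then solve the trade-off that remains when the weight condition fails.

## 2 Related Works

The single-client problem is well understood. The inclusion probabilities of [3] also appear in particle filtering [4] and gradient compression [5]. Benzing et al. [6] found the least Frobenius error among *all* unbiased random matrices of bounded rank, and Barnes et al. [7] showed that sampling SVD terms attains it. Recent papers treat input-weighted errors [8] and repeated multiplication [9]. Thus the individual error in [3] cannot be lowered. We attain it for all clients at once while controlling their average.

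Correlation is a known way to make compression errors cancel. Permutation compressors [10] distribute coordinates among workers. For a common input they are unbiased and have an exact average, but they sample uniformly and generally do not have minimal variance. Correlated quantization [11] applies a similar idea to rounding. Chen et al. [12] instead correct an offset caused by low-rank distribution during aggregation.

Our main tool is the decomposition of a matrix into projections. Choi and Wu [13] studied how many projections a convex combination or an average requires, including the case of equal ranks. Our Lemma A.2 is a statement of this kind. Other constructions assume eigenvalues bounded away from zero [14, 15]. Massey et al. [16] described the spectra of weighted sums of projections by Horn's inequalities and optimized frame potentials over them. We use the same set of spectra in Theorem 3.2. These results are deterministic, whereas unbiased sharding also prescribes the mean of every summand.

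## 3 Method

### 3.1 Preliminaries

Let $W=U\Lambda V^T$ be a compact SVD, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\lambda_1\ge\dots\ge\lambda_N>0$. Matrix norms and inner products are Frobenius. Projections are orthogonal, and real unless stated otherwise.

Client $c\in\{1,\dots,C\}$ has a rank budget $1\le n_c<N$ and a weight $a_c>0$, where $\sum_c a_c=1$. A *strategy* is any joint distribution of square-integrable real matrices $\hat W_c$ with $\operatorname{rank}\hat W_c\le n_c$. Put $\bar W=\sum_c a_c\hat W_c$ and define the discrepancies

$$D_c=\mathbb E\|\hat W_c-W\|^2,\qquad D=\sum_c a_cD_c,\qquad \bar D=\mathbb E\|\bar W-W\|^2 .$$

The estimators of [3] have the form

$$\hat W=\sum_i z_i\omega_i\lambda_iu_iv_i^T,\qquad z_i\in\{0,1\},\quad \sum_i z_i=n,\quad \mathbb Ez_i=\pi_i, \tag{1}$$

with fixed multipliers $\omega_i$. For $n<N$, let $\tau_n$ solve $\sum_i\min(1,\lambda_i/\tau_n)=n$, and put

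$$\pi_i^{(n)}=\min(1,\lambda_i/\tau_n),\qquad t_n=\#\{i:\lambda_i\ge\tau_n\}<n .$$

As $n$ grows, $\tau_n$ decreases and $t_n$ does not decrease. The Unbiased strategy uses $\pi=\pi^{(n)}$ and $\omega_i=1/\pi_i$. Its discrepancy is

$$D_n^\star=\min_{\substack{s\in(0,1]^N\\ \sum_i s_i=n}}\ \sum_i\lambda_i^2\Big(\frac1{s_i}-1\Big)=(n-t_n)\tau_n^2-\sum_{i>t_n}\lambda_i^2 . \tag{2}$$

The minimizer is $\pi^{(n)}$ [3, Theorem 3.1], and it is unique by strict convexity. No unbiased random matrix of rank at most $n$ has a smaller discrepancy [6, 7]. We set $D_n^\star=0$ for $n\ge N$.

For i.i.d. estimators of rank $n$ with equal weights, the Eckart–Young theorem gives

$$\bar D\ge \frac{D_1}{C}\ge\frac1C\sum_{i>n}\lambda_i^2 . \tag{3}$$

This applies in particular to the Collective strategy [3, Theorem 3.2].

### 3.2 Joint Sampling Distribution

#### 3.2.1 Unbiased Estimators with an Exact Average

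Call a strategy *ideal* if $\bar W=W$ almost surely and every client has $\mathbb E\hat W_c=W$ and $D_c=D^\star_{n_c}$. Such a strategy minimizes all of $D_1,\dots,D_C,\bar D$ simultaneously among strategies with unbiased clients. Define

$$k_n=1+\max(n-t_n,\;N-n)\le N .$$

**Theorem 3.1.**

*(a) An ideal strategy exists whenever*

$$k_{n_c}\,a_c\le\sum_{c':\,n_{c'}\le n_c}a_{c'}\qquad\text{for every client }c. \tag{4}$$

*More generally, let $\rho\ge0$ be the least number whose addition to the right-hand side makes (4) true. There is a strategy with $\mathbb E\hat W_c=W$ and $D_c=D^\star_{n_c}$ for all $c$, and with $\bar D\le\rho^2D^\star_{\min_c n_c}$.*

*(b) Condition (4) is sharp when all clients have the same rank $n$. Let $0\le t<n<N$, and suppose that*

$$\max_c a_c>\frac1{1+\max(n-t,\,N-n)} .$$

*Then there is a matrix $W$ of rank $N$ with $t_n=t$ for which every strategy with $\bar W=W$ almost surely has $D>D^\star_n$.*

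*Proof.* See Appendix A.1. ∎

For equal weights, (4) asks that at least $k_{n_c}$ clients have rank at most $n_c$. It is therefore enough that $N$ clients share the smallest rank, whatever the other ranks are. In the setting of [3], $C\ge k_n$ clients suffice to replace the floor (3) by zero. For equal weights and arbitrary ranks we always have $\rho\le N/C$, so $\bar D=O(C^{-2})$ for fixed $W$.

The proof is constructive. One draw takes $O(CN)$ standard factorizations of matrices of order at most $N$, all on the server.

#### 3.2.2 The Exact Trade-off

When no ideal strategy exists, the two discrepancies compete. Strategies can be mixed, so the attainable pairs $(D,\bar D)$ form a convex set. Its trade-off curve is determined by the minima of

$$J_\beta=\beta D+(1-\beta)\bar D,\qquad 0<\beta\le1 .$$

Let $K$ be the set of decreasingly ordered spectra of $\sum_c a_cP_c$, where $P_c$ ranges over the projections of rank $n_c$ in $\mathbb R^N$. Put

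$$g(s)=\frac{s}{\beta+(1-\beta)s}.$$

**Theorem 3.2.** *For arbitrary ranks and weights, the following hold.*

*(a) Over all strategies,*

$$\min J_\beta=\min_{s\in K}\sum_i\lambda_i^2\big(1-g(s_i)\big).$$

*(b) Over strategies with $\mathbb E\bar W=W$,*

$$\min J_\beta=\min\Big\{\sum_i\lambda_i^2\Big(\frac1{\theta_i}-1\Big):\ s\in K,\ \ \theta_1\ge\dots\ge\theta_N>0,\ \ \sum_{i\le j}\theta_i\le\sum_{i\le j}g(s_i)\ \ \forall j\Big\}.$$

*(c) Over strategies with $\bar W=W$ almost surely,*

$$\min D=\min_{s\in K}\sum_i\lambda_i^2\Big(\frac1{s_i}-1\Big),$$

*where the value $+\infty$ means that there is no such strategy.*

*Each right-hand side is a convex program with $O(CN^2)$ variables and constraints. For equal ranks and weights, the minima in (b) and (c) are attained with every client unbiased.*

*Proof.* See Appendix A.2. ∎

For $C=1$, part (b) recovers (2). Part (c) says that an exact average changes (2) only by restricting $s$ to $K$. For equal ranks and small enough weights, this restriction disappears.

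**Corollary 3.3.** *Let all ranks equal $n$, and let $\max_c a_c\le 1/(1+\max(n,N-n))$.*

*(a) $K$ consists of all ordered vectors in $[0,1]^N$ with sum $n$.*

*(b) For every estimator of the form (1), there is a strategy in which each client has the mean and the discrepancy of that estimator, and $\bar W$ is not random.*

*Proof.* See Appendix A.2. ∎

Applied to the Collective strategy, part (b) lowers $\bar D$ from $\sum_i\lambda_i^2\varepsilon_i$ to $\sum_i\lambda_i^2\varepsilon_i^2$, where $\varepsilon_i=1-\omega_i\pi_i\in[0,1]$. No client's discrepancy changes.

#### 3.2.3 Small Cohorts

A round may involve far fewer than $k_n$ clients. We bound from below the collective error that individually optimal clients must then incur, and attain this bound at a small individual cost.

**Theorem 3.4.** *Let $C\ge2$ clients have rank $n$ and equal weights, and put $R=t_n+C(n-t_n)$.*

*(a) If every client is unbiased with $D_c=D_n^\star$, then $\bar D\ge D_R^\star$.*

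*(b) There is an explicit strategy in which every client is unbiased and*

$$\bar D=D_R^\star,\qquad D_c\le 2D_n^\star-D_R^\star .$$

*In particular, $\bar W=W$ when $R\ge N$.*

*(c) For every $C\ge 2$ and $\varepsilon>0$, there are $W$ and $n$ with $R=N$ such that every strategy with $\bar W=W$ almost surely has $D\ge(2-\varepsilon)D_n^\star$.*

*Proof.* See Appendix A.3. ∎

## 4 Discussion

**Correlating indicators is not enough.** Take equal ranks and weights, and couple the Unbiased estimators of [3] in any way. The number of clients receiving term $i$ is an integer with mean $C\pi_i^{(n)}$. If $f_i$ is the fractional part of this mean, then

$$\bar D\ge\frac{\tau_n^2}{C^2}\sum_if_i(1-f_i).$$

For generic $W$, this is positive for every $C$.

Forcing an exact average with SVD terms can also be arbitrarily costly. For $W=\operatorname{diag}(1,\varepsilon)$ and $n=1$, some client must miss the first term, so $D\ge1/C$. Theorem 3.1 gives $D=2\varepsilon$ for every $C\ge2$.

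**An example.** Let $W=\operatorname{diag}(4,1)$, $n=1$ and $C=2$. The optimal single-client estimator of [6] takes the values $\left(\begin{smallmatrix}4&\pm2\\ \pm2&1\end{smallmatrix}\right)$, as computed in [7]. Giving the two clients opposite random signs is the simplest ideal strategy.

| Strategy | Unbiased | $D_c$ | $\bar D$ |
|---|---|---|---|
| Unbiased [3], independent | yes | 8 | 4 |
| Unbiased [3], best coupling | yes | 8 | 3 |
| Collective [3] | no | 1 | 1 |
| Theorem 3.1 | yes | 8 | 0 |

**Cohort size.** The experiments in [3] use ten clients per round. With equal weights and keep ratio $0.2$, Theorem 3.4 gives an exact average in every layer with $t_n\le5n/9$.

**Limitations.** Our guarantees, like those of [3], concern the sub-models before local training, and we report no training experiments. Our factors are not shared singular vectors, so the server should average the clients' products rather than individual vectors. We do not claim that (4) is necessary for unequal ranks. Theorem 3.2 yields optimal values and spectra, but we give no finite procedure for realizing an arbitrary point of $K$.

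## 5 Conclusion

The conflict between individually optimal sub-models and an accurate average disappears once the sub-models are sampled jointly and no client has too large a weight. For equal ranks we found the sharp worst-case threshold. Beyond it, the trade-off is given by a convex program, and an explicit strategy loses at most a factor of 2 in individual error. The effect of these strategies on federated training remains to be measured.

## A Optimal Joint Distributions

The map $X\mapsto U^TXV$ turns a strategy for $W$ into one for $\Lambda$. It preserves unbiasedness and exactness, and it increases no rank or discrepancy. In the other direction, $X\mapsto UXV^T$ preserves all of these. We therefore assume $W=\Lambda$ throughout.

### A.1 Unbiased Estimators with an Exact Average

#### A.1.1 Equal Weights

Every vector in $[0,1]^m$ with an integer sum is the diagonal of a projection [17]. We refine the usual proof by rotations so as to control the zero pattern.

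**Lemma A.1.** *Let $x\in[0,1]^m$ have integer sum $p$, and put $q=m-p$. There are a projection $P$ with diagonal $x$ and a coloring of the indices with at most $\max(p,q)+1$ colors, such that $P_{ij}=0$ for distinct indices of the same color.*

*Proof.* We use induction on $m$. The case $m=1$ is trivial. If $p=q=1$, take $P_{ij}=\sqrt{x_ix_j}$ and two colors.

Passing to $1-x$ and $I-P$ exchanges $p$ and $q$, so assume $p\le q$. Order $x$ decreasingly. Then $x_{m-1}+x_m\le 2p/m\le1$.

**Case $p<q$.** Replace the last two entries by their sum $y$. The new parameters are $(p,q-1)$, so induction gives a projection $P'$ with $q$ colors. Rotate the last two coordinates of $P'\oplus0$ so that their diagonal changes from $(y,0)$ to $(x_{m-1},x_m)$.

Outside this block, both new rows are multiples of the old row of $y$. Index $m-1$ can therefore keep the color of $y$. Give index $m$ a new color.

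**Case $p=q\ge2$.** Now also $x_1+x_2\ge1$. Take the least $j\ge2$ with $x_j+x_{j+1}\le1$, and put $(\alpha,\xi,\gamma)=(x_{j-1},x_j,x_{j+1})$. Then $\xi+\gamma\le1\le\alpha+\xi$, so

$$y:=\alpha+\xi+\gamma-1\in[\gamma,\alpha].$$

Replace these three entries by $y$. The new parameters are $(p-1,p-1)$, so induction gives a projection $P'$ with $p$ colors. Consider

$$B=\begin{pmatrix}\alpha&0&u\\0&\gamma&v\\u&v&\xi\end{pmatrix},\qquad u^2=\frac{\alpha(1-\alpha)(\alpha-y)}{\alpha-\gamma},\quad v^2=\frac{\gamma(1-\gamma)(y-\gamma)}{\alpha-\gamma}.$$

Its characteristic polynomial agrees with $z(z-1)(z-y)$ at $z=\alpha$, at $z=\gamma$, and in the two leading coefficients. Hence its eigenvalues are $y,1,0$. If $\alpha=\gamma$, then $\alpha=\xi=\gamma=y=1/2$, and we take $u=1/2$, $v=0$ instead.

In $P'\oplus1\oplus0$, change three coordinates orthogonally so that the principal block $\operatorname{diag}(y,1,0)$ becomes $B$. Outside this block, all three rows are multiples of the old row of $y$. Let the index of $\xi$ keep the color of $y$. Since $B_{12}=0$, the indices of $\alpha$ and $\gamma$ can share one new color. ∎

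**Lemma A.2.** *Let $X$ be a real symmetric $m\times m$ matrix with $0\preceq X\preceq I$ and integer trace $p$. For every integer $k\ge\max(p,m-p)+1$, the matrix $X$ is the average of $k$ projections of rank $p$.*

*Proof.* We may assume that $X$ is diagonal. Apply Lemma A.1 to its diagonal, obtaining $P$ and colors $\chi(i)\in\{0,\dots,k-1\}$. We use the standard average over roots of unity [18]. For a primitive $k$-th root $\zeta$, put

$$(Q_r)_{ij}=\zeta^{r(\chi(i)-\chi(j))}P_{ij},\qquad r\in\mathbb Z/k\mathbb Z .$$

These are complex projections of rank $p$. Averaging removes the entries between different colors, so their average is $X$.

We have $Q_{-r}=\overline{Q_r}$. It remains to replace each conjugate pair $Q,\bar Q$ by two real projections with the same sum.

Write $Q=ZZ^*$ with $Z^*Z=I_p$. By the Takagi factorization of the complex symmetric matrix $Z^TZ$, we can multiply $Z$ on the right by a unitary so that $Z^TZ$ is real. Write $Z=A+\mathrm iB$ with $A,B$ real. The two conditions give $A^TB=0$ and $A^TA+B^TB=I_p$. Thus $A+B$ and $A-B$ each have orthonormal columns, and

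$$Q+\bar Q=(A+B)(A+B)^T+(A-B)(A-B)^T .\qquad∎$$

#### A.1.2 Unequal Weights

With equal weights, a random permutation gives every projection the mean $X$. With unequal weights, permuting changes the weighted sum. The next lemma moves weight between two projections while keeping control of their means.

**Lemma A.3.** *Let $P_1,P_2$ be projections of rank $p$, and let $0\le\delta'<\delta\le1$. There are finitely valued random projections $P_1',P_2'$ of rank $p$ such that*

$$\tfrac{1+\delta'}2P_1'+\tfrac{1-\delta'}2P_2'=\tfrac{1+\delta}2P_1+\tfrac{1-\delta}2P_2,\qquad \mathbb E(P_1'-P_2')=\frac{\delta'(1-\delta^2)}{\delta(1-\delta'^2)}\,(P_1-P_2).$$

*Proof.* The ranks are equal, so principal vectors split the space orthogonally into a subspace where $P_1=P_2$ and invariant planes where both have rank one. We leave the first part unchanged.

In a plane, rank-one projections correspond affinely to unit vectors $u=(u^1,u^2)$ through

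$$u\mapsto\frac12\begin{pmatrix}1+u^1&u^2\\u^2&1-u^1\end{pmatrix}.$$

Let $u_1,u_2$ represent $P_1,P_2$, and put

$$v=\tfrac{1+\delta}2u_1+\tfrac{1-\delta}2u_2,\qquad w=\tfrac{1-\delta^2}2(u_1-u_2),\qquad\eta=1-|v|^2 .$$

Expanding gives $\eta=\frac{1-\delta^2}2(1-\langle u_1,u_2\rangle)$, and hence $\langle v,w\rangle=\delta\eta$ and $|w|^2=(1-\delta^2)\eta$.

The point $(\delta'/\delta)w$ lies in the centered disc of squared radius $(1-\delta'^2)\eta$. Take the chord through this point perpendicular to $v$. Choose an endpoint $w'$ at random so that $\mathbb Ew'=(\delta'/\delta)w$. Both endpoints satisfy

$$\langle v,w'\rangle=\delta'\eta,\qquad |w'|^2=(1-\delta'^2)\eta .$$

These relations make

$$u_1'=v+\frac{w'}{1+\delta'},\qquad u_2'=v-\frac{w'}{1-\delta'}$$

unit vectors. Their average with weights $\frac{1\pm\delta'}2$ is $v$, and their difference is $2w'/(1-\delta'^2)$. Both claims follow in each plane. ∎

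**Lemma A.4.** *Let $X,p,k$ be as in Lemma A.2, and let $b_1,\dots,b_L\in[0,1/k]$ have sum 1. There are finitely valued random projections $P_r$ of rank $p$ such that $\sum_rb_rP_r=X$ always and $\mathbb EP_r=X$ for every $r$.*

*Proof.* First take the weights $b^0=(1/k,\dots,1/k,0,\dots,0)$. Randomly permute the projections of Lemma A.2, and put copies of $P_1$ in the positions of weight zero.

The vector $b$ is majorized by $b^0$. Up to permutations, it is therefore reached from $b^0$ in at most $L-1$ steps, each of which brings two weights closer and preserves their sum [19, Chapter 2].

At each step, apply Lemma A.3 conditionally on the two current projections. Their weighted average is unchanged, so its mean is still $X$. The factor in Lemma A.3 does not depend on the projections, so their difference still has mean zero. Hence both new projections have mean $X$. ∎

#### A.1.3 Unequal Ranks: Proof of Theorem 3.1(a)

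The idea is that clients of lower rank can cancel the errors left by clients of higher rank.

Let $\mathcal F_n$ be the convex set of symmetric $N\times N$ matrices $F$ whose first $t_n$ rows and columns vanish and which satisfy

$$\operatorname{tr}F=0,\qquad-\operatorname{diag}\big(\min(\lambda_i,\tau_n)\big)\preceq F\preceq\operatorname{diag}\big((\tau_n-\lambda_i)_+\big).$$

Monotonicity of $\tau_n$ and $t_n$ gives

$$0\in\mathcal F_n\subseteq\mathcal F_{n'}\qquad\text{for }n'\le n. \tag{5}$$

Equivalently, $F\in\mathcal F_n$ exactly when

$$\Lambda+F=\operatorname{diag}(\lambda_1,\dots,\lambda_{t_n})\oplus\tau_nX,\qquad 0\preceq X\preceq I_{N-t_n},\quad\operatorname{tr}X=n-t_n .$$

Call $F$ *pure* in $\mathcal F_n$ if $X$ is a projection. Then $\Lambda+F$ has rank $n$, and $\|\Lambda+F\|^2=\|\Lambda\|^2+D_n^\star$ by (2). Consequently,

$$F\text{ pure in }\mathcal F_n\text{ and }\mathbb EF=0\quad\Longrightarrow\quad\mathbb E\|F\|^2=D_n^\star . \tag{6}$$

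By Lemma A.4, for any weights at most $1/k_n$ with sum 1, every $Y\in\mathcal F_n$ is the weighted average of random pure elements, each with mean $Y$.

Put $A_n=\rho+\sum_{c:\,n_c\le n}a_c$. We process the ranks that occur in decreasing order. Before rank $n$ is processed, we maintain a random $Y\in\mathcal F_n$ with

$$\mathbb EY=0,\qquad\sum_{c:\,n_c>n}a_cF_c+A_nY=0 . \tag{7}$$

Initially $Y=0$.

To process rank $n$, take the weights $a_c/A_n$ for the clients with $n_c=n$, together with $k_n$ auxiliary weights equal to $A_{n-1}/(k_nA_n)$. These sum to 1, and each is at most $1/k_n$ by the definition of $\rho$. Conditionally on $Y$, decompose $Y$ into pure elements with these weights. Each element has unconditional mean zero.

Give each client of rank $n$ its element $F_c$, and let $Y'$ be the average of the auxiliary elements. Then

$$A_nY=\sum_{c:\,n_c=n}a_cF_c+A_{n-1}Y' .$$

By convexity and (5), $Y'$ satisfies the invariant for the next rank.

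Set $\hat W_c=\Lambda+F_c$. Each client is unbiased, and $D_c=D^\star_{n_c}$ by (6). After the last step, $\bar W-\Lambda=-\rho Y'$. Applying (6) to the last auxiliary elements and using convexity gives $\mathbb E\|Y'\|^2\le D^\star_{\min_cn_c}$. ∎

#### A.1.4 Sharpness: Proof of Theorem 3.1(b)

Let $a_1$ be the largest weight. Write $[x]_j$ for $j$ copies of $x$, and put

$$\sigma=\Big([1]_{n-1},\ \big[\tfrac1{N-n+1}\big]_{N-n+1}\Big),\qquad \sigma'=\Big([1]_t,\ \big[1-\tfrac1{n-t+1}\big]_{n-t+1},\ [0]_{N-n-1}\Big).$$

Suppose $\operatorname{diag}\sigma=\sum_ca_cP_c$ with projections of rank $n$. The range of $P_1$ contains a unit vector orthogonal to $e_1,\dots,e_{n-1}$. Evaluating the quadratic form there gives $a_1\le1/(N-n+1)$.

Suppose instead that $\operatorname{diag}\sigma'=\sum_ca_cP_c$. Every $P_c$ fixes the first $t$ coordinates and annihilates the last $N-n-1$. So $P_1$ has a unit null vector in the middle block. Evaluating there gives $a_1\le1/(n-t+1)$.

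By hypothesis, one of $\sigma,\sigma'$ therefore lies outside the compact set $K$. Move it slightly towards $\big([1]_t,[\frac{n-t}{N-t}]_{N-t}\big)$. This gives an ordered vector $\pi\notin K$ with sum $n$, exactly $t$ ones and no zeros.

For $\lambda=\pi$ we have $\tau_n=1$, $t_n=t$ and $\pi^{(n)}=\pi$. The unique minimizer of (2) is not in $K$, so Theorem 3.2(c), proved independently below, gives $D>D_n^\star$. ∎

### A.2 The Exact Trade-off

**The set $K$.** The triples of ordered spectra of Hermitian $N\times N$ matrices $A,B,A+B$ form a linear image of the honeycomb cone, which has $O(N^2)$ variables and linear constraints [20]. Real symmetric matrices give the same triples [21, Theorem 3].

Introduce the spectra of the partial sums $\sum_{c\le j}a_cP_c$ as variables, and impose this condition on each addition. Any feasible sequence is realized by conjugating the successive triples orthogonally. Thus $K$ is a polytope with a lifted description of size $O(CN^2)$. Since $g$ is increasing and concave, the three programs are convex.

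**An identity.** Given a strategy, choose projections $P_c$ of rank $n_c$ with $P_c\hat W_c=\hat W_c$. Gram–Schmidt gives a measurable choice. Let $S=\sum_ca_cP_c$, with ordered spectrum $s(S)\in K$, and put

$$Q=\beta\sum_ca_c\|\hat W_c\|^2+(1-\beta)\|\bar W\|^2 .$$

Then $J_\beta=\mathbb E[Q-2\langle\Lambda,\bar W\rangle]+\|\Lambda\|^2$. For any matrix $Z$, let $X=(\beta I+(1-\beta)S)^{-1}Z$. Expanding the squares and using $\langle\hat W_c,P_cX\rangle=\langle\hat W_c,X\rangle$ gives

$$Q-2\langle Z,\bar W\rangle+\langle Z,g(S)Z\rangle=\beta\sum_ca_c\|\hat W_c-P_cX\|^2+(1-\beta)\|\bar W-SX\|^2 . \tag{8}$$

The right-hand side is nonnegative. It vanishes for $\hat W_c=P_cX$, and then $\bar W=g(S)Z$.

**Part (a).** Take $Z=\Lambda$. By (8) and von Neumann's trace inequality,

$$J_\beta\ge\mathbb E\operatorname{tr}\big[\Lambda^2(I-g(S))\big]\ge\mathbb E\sum_i\lambda_i^2\big(1-g(s_i(S))\big).$$

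For a minimizing $s\in K$, choose projections with $S=\operatorname{diag}s$ and set $\hat W_c=P_cX$. Both inequalities become equalities.

**Part (b).** Here $J_\beta=\mathbb EQ-\|\Lambda\|^2$. Let $d$ be the diagonal of $\mathbb Eg(S)$. For every fixed $Z=\operatorname{diag}z$, identity (8) gives

$$\mathbb EQ\ge\sum_i(2z_i\lambda_i-z_i^2d_i).$$

Maximizing over $z$ shows that all $d_i>0$ and $\mathbb EQ\ge\sum_i\lambda_i^2/d_i$. Replacing $d$ by its decreasing rearrangement $\theta$ does not increase this sum.

By convexity, $\bar s=\mathbb Es(S)$ belongs to $K$. The inequalities of Ky Fan and Jensen give

$$\sum_{i\le j}\theta_i\le\mathbb E\sum_{i\le j}g(s_i(S))\le\sum_{i\le j}g(\bar s_i).$$

So $(\bar s,\theta)$ is feasible, which proves the lower bound.

Conversely, take an optimal pair $(s,\theta)$, which exists because the sublevel sets are compact. The vector $\theta$ is weakly majorized by $g(s)$. Hence some convex combination $d$ of permutations of $g(s)$ satisfies $d\ge\theta$ entrywise [19, Chapters 2 and 5].

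Choose projections with weighted sum $\operatorname{diag}s$. Conjugate all of them by one random permutation matrix, distributed so that $\mathbb Eg(S)=\operatorname{diag}d$. Take $Z=\operatorname{diag}(\lambda_i/d_i)$ and $\hat W_c=P_cX$. Then $\mathbb E\bar W=\Lambda$, and (8) gives

$$\mathbb EQ=\sum_i\lambda_i^2/d_i\le\sum_i\lambda_i^2/\theta_i .$$

**Part (c).** If $\bar W=\Lambda$, the ranges of the $P_c$ span $\mathbb R^N$, so $S$ is invertible. Apply (8) to each outcome with $\beta=1$ and $Z=S^{-1}\Lambda$. With the trace inequality, this gives

$$Q\ge\operatorname{tr}(\Lambda^2S^{-1})\ge\sum_i\lambda_i^2/s_i(S).$$

Equality holds for $S=\operatorname{diag}s$ and $\hat W_c=P_cS^{-1}\Lambda$. The claim follows from $D=\mathbb EQ-\|\Lambda\|^2$.

For equal ranks and weights, a uniform random permutation of the clients preserves $D$ and $\bar W$ and gives $\mathbb E\hat W_c=\mathbb E\bar W$. This completes the proof of Theorem 3.2. ∎

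**Proof of Corollary 3.3.** Let $\pi\in[0,1]^N$ have sum $n$. Lemma A.4 gives projections of rank $n$ with $\sum_ca_cP_c=\operatorname{diag}\pi=\mathbb EP_c$. This proves (a).

For (b), take $\hat W_c=P_cX$ with $X=\operatorname{diag}(\omega_i\lambda_i)$. Then $\bar W$ is constant. Both $P_cX$ and

$$\|P_cX-\Lambda\|^2=\langle X,P_cX\rangle-2\langle\Lambda,P_cX\rangle+\|\Lambda\|^2$$

are affine in $P_c$. Their means therefore agree with those for the projection $\operatorname{diag}z$ in (1). ∎

### A.3 Small Cohorts

Write $t=t_n$, $\tau=\tau_n$ and $p=n-t$.

**Part (a).** Let $Z=\operatorname{diag}(\max(\lambda_i,\tau))$, and choose $P_c$ as in Appendix A.2. By (2) and Ky Fan's inequality,

$$\mathbb E\|\hat W_c\|^2=\sum_{i\le t}\lambda_i^2+p\tau^2=\langle Z,\Lambda\rangle\ge\langle Z,P_cZ\rangle .$$

Hence

$$\mathbb E\|\hat W_c-P_cZ\|^2=\mathbb E\|\hat W_c\|^2-2\langle Z,\Lambda\rangle+\mathbb E\langle Z,P_cZ\rangle\le0 .$$

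So $\hat W_c=P_cZ$ almost surely, and $\mathbb EP_c=\Lambda Z^{-1}$. The first $t$ diagonal entries of this mean equal 1, so the range of every $P_c$ contains $e_1,\dots,e_t$ almost surely. Thus $\bar W$ is unbiased with rank at most $t+Cp=R$, and $\bar D\ge D_R^\star$.

**Part (b).** Rescale so that $\tau=1$. The strategy has three steps.

1. Draw the diagonal Unbiased estimator $Y$ of rank $R$, or take $Y=\Lambda$ if $R\ge N$. Its first $t$ diagonal entries are $\lambda_1,\dots,\lambda_t$. If $R<N$, every other entry is $0$ or $\max(\lambda_i,\tau_R)\le1$, and
$$\operatorname{tr}Y=\sum_{i\le t_R}\lambda_i+(R-t_R)\tau_R=\operatorname{tr}\Lambda .$$
In either case, the remaining nonzero entries can be padded with zeros to form a list $1\ge y_1\ge\dots\ge y_{Cp}\ge0$ with sum $p$.

2. Cut the list into $C$ consecutive layers of length $p$. Using independent uniform permutations of the layers, form $p$ groups, each containing one entry from every layer. The total $\ell_G$ of a group $G$ is positive, because $y_p>0$.

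3. The nonzero entries of $G$, divided by $\ell_G$, form a diagonal matrix of trace 1 and order at most $C$. By Lemma A.2, it is the average of rank-one projections $P_{G,1},\dots,P_{G,C}$. Assign the matrices
$$\operatorname{diag}(\lambda_1,\dots,\lambda_t)\oplus\bigoplus_G\ell_GP_{G,r},\qquad r=1,\dots,C,$$
extended by zero on unused coordinates, to the clients in uniform random order.

Each matrix has rank $n$, and $\bar W=Y$. Thus all clients are unbiased and $\bar D=D_R^\star$. With $T=\sum_{i>t}\lambda_i^2$, we have

$$D_c=\mathbb E\sum_G\ell_G^2-T,\qquad\bar D=\mathbb E\sum_iy_i^2-T,\qquad D_n^\star=p-T .$$

Condition on $Y$, and let $\mu_r$ be the mean of layer $r$. Each $\ell_G$ has mean $\sum_r\mu_r=1$ and variance $\frac1p\sum_iy_i^2-\sum_r\mu_r^2$. Since the $y_i$ lie in $[0,1]$ and sum to $p$, we also have $\sum_iy_i^2\le y_1+\dots+y_p=p\mu_1$. Therefore

$$\mathbb E\Big[\sum_G\ell_G^2\,\Big|\,Y\Big]+\sum_iy_i^2=p+2\sum_iy_i^2-p\sum_r\mu_r^2\le p(1+2\mu_1-\mu_1^2)\le2p .$$

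Taking expectations gives $D_c+\bar D\le2D_n^\star$.

**Part (c).** Let $n\ge2$, $N=Cn$, $M=N-n+1$ and $\eta=1/(M-1)$. Take $\lambda=([1]_{n-1},[\eta]_M)$. Its sum is $n+\eta$, so $\tau=1+\eta/n$, $t=0$ and $R=N$. By (2),

$$D_n^\star=1+2\eta+\eta^2/n-M\eta^2\longrightarrow1\qquad(n\to\infty).$$

Let $s\in K$ have positive entries, and write $S=\operatorname{diag}s=\frac1C\sum_cP_c$. The range of each $P_c$ contains a unit vector orthogonal to $e_1,\dots,e_{n-1}$. These $C$ vectors lie in a $C$-dimensional subspace of $\operatorname{span}(e_n,\dots,e_N)$, and the compression of $S$ to it has trace at least 1. Ky Fan's inequality gives $s_n+\dots+s_{n+C-1}\ge1$. Since $\sum_is_i=n$, it follows that

$$0<\sum_{i\ge n+C}s_i\le h:=\sum_{i<n}(1-s_i).$$

Use $1/s_i-1\ge1-s_i$ for $i<n$, and the Cauchy–Schwarz inequality for the last $M-C$ indices. This yields

$$\sum_i\lambda_i^2\Big(\frac1{s_i}-1\Big)\ge h+\frac{\eta^2(M-C)^2}{h}-M\eta^2\ge2\eta(M-C)-M\eta^2 .$$

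The right-hand side does not depend on $s$ and tends to 2 as $n\to\infty$. Theorem 3.2(c) completes the proof. ∎
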